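# RECOVERING THE TOTAL MASSES OF A MULTIVARIATE GAMMA PROCESS FROM ITS NORMALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Dirichlet process is independent of the total mass of the gamma process that generates it. We show that, for the multivariate gamma processes of Ishwaran and Zarepour (2009), the total masses can instead be functions of the normalized vector. We assume a non-atomic base measure and a known, arbitrary dependence structure. The masses have a conditional density given the normalized vector if and only if the spectral measures have densities whose square roots lie in the Sobolev space $W^{1/2,2}$. Otherwise a nontrivial product of powers of the masses can be recovered exactly. For two processes we determine, in every case, how much can be recovered. We also characterize the processes in this class that are quasi-invariant under multiplication by positive functions with integrable logarithm.

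*Key words and phrases:* Dirichlet bi-measure, fractional Sobolev space, Lukacs property, quasi-invariance.

## 1. Introduction

Dividing a gamma process by its total mass gives a Dirichlet process (Ferguson (1973)), and the quotient is independent of the divisor. This is the process form of the property by which Lukacs (1955) characterized the gamma law. It is closely tied to quasi-invariance: multiplying a gamma process by a positive function with integrable logarithm yields an equivalent law (Tsilevich, Vershik and Yor (2001)). Stable processes behave in the opposite way, since their total mass can be read from the decay of the normalized weights (Pitman (2003)).

Ishwaran and Zarepour (2009) coupled gamma processes by rescaling the arrival times in a series representation. Let $\{\Gamma_i\}$ be the points of a unit rate Poisson process on $(0,\infty)$. Let $\{X_i\}$ be i.i.d. from a non-atomic law $P_0$ on a standard Borel space $\mathscr X$. Let $V_i=(V_{i,1},\ldots,V_{i,d})$ be i.i.d. from a law $H$ on $(0,\infty]^d$ with $0<\mathrm E(V_{1,j}^{-1})<\infty$. The three sequences are independent. Put

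$$
G_j(\cdot)=\sum_{i=1}^\infty N^{-1}(\Gamma_iV_{i,j})\,\varepsilon_{X_i}(\cdot),\qquad N(x)=\int_x^\infty u^{-1}e^{-u}\,du, \tag{1.1}
$$

where $N^{-1}(\infty)=0$ and $\varepsilon_X$ is the unit mass at $X$. By their scale invariance principle, $G_j$ is a gamma process with shape measure $\mathrm E(V_{1,j}^{-1})P_0$. Their shape parameters have been absorbed into $H$, and scale parameters are restored in Section 4. Write

$$
T_j=G_j(\mathscr X),\quad \mathscr P_j=G_j/T_j,\quad \mathbf P=(\mathscr P_1,\ldots,\mathscr P_d),\quad \theta=(\log T_1,\ldots,\log T_d).
$$

For $d=2$, $\mathbf P$ is their Dirichlet bi-measure.

### 1.1. What does normalization forget?

Each $\mathscr P_j$ is independent of $T_j$. We ask what the whole vector $\mathbf P$ reveals about the masses. Call a random variable *recoverable* if it is almost surely equal to a measurable function of $\mathbf P$. The function may depend on $H$.

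The answer depends on whether a density associated with $H$ has a square root with half a derivative. Section 2 gives this criterion in every dimension. Section 3 gives a complete classification for $d=2$, and Section 4 treats scale parameters and quasi-invariance.

The closest earlier results are of three kinds. Bobecka and Wesołowski (2004) determined when the Lukacs independence holds coordinatewise for random vectors. It forces independent blocks of proportional coordinates, but their theorem does not measure the dependence when it fails. Lifshits and Shmileva (2001) and Ibraheem and Lytvynov (2018) studied quasi-invariance for random measures with scalar jumps. Finally, Shepp (1965) studied when an i.i.d. sequence can be distinguished from a given translate, and Ibragimov and Has'minskii (1981) studied the estimation of location for densities with prescribed types of singularity.

Criteria of Shepp's type compare two laws at a time, and pairwise singularity does not in general supply an estimator (Blackwell (1980)). Our main step is to construct one, with no assumption on the type of singularity and for a shift that itself depends on the data. We use linear statistics whose variance tends to zero, a device familiar from the rigidity of point processes (Ghosh and Peres (2017)).

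**Remark 1.** Proofs of the theorems and corollaries are collected in Section 5.

## 2. A Half-Derivative Criterion

Say that $V\sim H$ has *type* $I\subset\{1,\ldots,d\}$ if its finite coordinates are exactly those in $I$. For nonempty $I$, put $|V|=\sum_{j\in I}V_j$ and define the finite *spectral measure*

$$
\sigma_I(B)=\mathrm E\Big(|V|^{-1};\ V\text{ has type }I,\ (V_j/|V|)_{j\in I}\in B\Big).
$$

It lives on the unit simplex of $\mathbb R^I$. Dropping the last coordinate, we regard it as a measure on all of $\mathbb R^n$, where $n=|I|-1$.

For $n\ge1$, call a finite measure $m$ on $\mathbb R^n$ *regular on* an open set $U$ if it has there a density $u^2$, with $u\ge0$ and

$$
[u]_U^2=\iint_{U\times U}\frac{|u(x)-u(y)|^2}{|x-y|^{n+1}}\,dx\,dy<\infty .
$$

Call $m$ *regular* if it is regular on $\mathbb R^n$, that is, if $u\in W^{1/2,2}(\mathbb R^n)$. A point is *rough* if $m$ is regular on no ball centered at it. By a finite covering, a compactly supported measure is regular exactly when it has no rough point.

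**Theorem 1.** *Let $(G_1,\ldots,G_d)$ be given by* (1.1).

(i) *If $\sigma_I$ is regular for every $I$ with $|I|\ge2$, then the conditional law of $\theta$ given $\mathbf P$ almost surely has a Lebesgue density on $\mathbb R^d$.*

(ii) *If a point $w=(w_j)_{j\in I}$ of the simplex is rough for $\sigma_I$, then there is a nonzero $c\in\mathbb R^I$, with $\sum_j c_jw_j=0$, such that $\prod_{j\in I}T_j^{c_j}$ is recoverable.*

### 2.1. Remarks

1. The two cases are exhaustive, so the condition in (i) is also necessary.

2. A compactly supported density is regular if its square root is Hölder continuous with exponent greater than $1/2$. For $n=1$, atoms of the measure and jumps of the density are rough points.

3. The exponent $1/2$ has a simple explanation. The logarithms of the weights of the $i$th atom form a vector of length of order $i$. Normalization translates this vector by $\theta$, and so changes its direction by order $1/i$. For $n=1$, Kakutani's series for such shifts is $\sum_i\|u(\cdot+1/i)-u\|_2^2$, a discrete analogue of $[u]^2_{\mathbb R}$.

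4. For $d\ge3$ we do not determine the full space of recoverable linear functions of $\theta$. For $d=2$ we do so next.

## 3. Dirichlet Bi-measures

Let $d=2$ and $\sigma=\sigma_{\{1,2\}}$. This is the law of $V_1/(V_1+V_2)$ weighted by $(V_1+V_2)^{-1}$, on the event that both coordinates are finite. For $w\in[0,1]$, let $\sigma_w^\pm$ be the image under $v\mapsto\log|v-w|$ of the restriction of $\sigma$ to $\{\pm(v-w)>0\}$. Consider two conditions.

(A) Both $\sigma_w^+$ and $\sigma_w^-$ are regular.

(B) Either $w=1/2$, or $\int\log(1/|v-w|)\,\sigma(dv)<\infty$.

The moment assumption on $H$ gives $\int\{v(1-v)\}^{-1}\sigma(dv)<\infty$, so (B) always holds for $w=0$ and $w=1$.

**Theorem 2.** *For the Dirichlet bi-measure, the following cases occur.*

(i) *If $\sigma$ has no rough point, then $(T_1,T_2)$ has a conditional density on $(0,\infty)^2$ given $\mathbf P$.*

(ii) *If $\sigma$ has exactly one rough point $w$, and* (A) *and* (B) *hold, then $T_1^{1-w}/T_2^{w}$ is recoverable, while $T_1T_2$ has a conditional density given $\mathbf P$.*

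(iii) *In every other case, both $T_1$ and $T_2$ are recoverable.*

In case (iii), the bi-measure determines the entire bivariate gamma process.

### 3.1. Uniform multipliers

Let $V_2=1$ and let $V_1$ be uniform on $[1,2]$. The density of $\sigma$ jumps at $1/2$ and at $2/3$, so case (iii) applies. Here the recovery is explicit. With $p_{i,j}=\mathscr P_j(\{X_i\})$ and $\gamma$ Euler's constant,

$$
\frac{T_1}{T_2}=\liminf_{i\to\infty}\frac{p_{i,2}}{p_{i,1}},\qquad 
\frac{T_2^2}{T_1}=e^{-\gamma}\liminf_{i\to\infty}\frac{p_{i,1}}{p_{i,2}^2}.
$$

These formulas follow from (5.9) below, because $\Gamma_i(V_{i,1}-1)$ and $\Gamma_i(2-V_{i,1})$ have lower limit zero by the Borel–Cantelli lemma.

If instead $V_1$ and $V_2$ are independent and uniform on $[1,2]$, then $\sigma$ has density $\{2/\max(v,1-v)-1/\min(v,1-v)\}_+$ on $(0,1)$. Its square root has a derivative in $L^{3/2}$, and hence belongs to $W^{1/2,2}$. Case (i) applies.

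### 3.2. One recoverable quantity

Let $V_2=1$, and let $V_1-r$ be exponential for some $r>0$. The square root $u$ of the density of $\sigma$ jumps at $w=r/(1+r)$ and is Lipschitz on either side. Condition (B) is clear. Condition (A) holds because $\sigma_w^-=0$ and $e^{y/2}u(w+e^y)$ has a square integrable derivative. Thus case (ii) applies, with $T_1/T_2^r$ recoverable.

### 3.3. Constant multipliers

If $V$ is constant, then $\sigma$ is a point mass and (A) is trivial. When $V_1=V_2$, the processes coincide and case (ii) applies. When $V_1\ne V_2$, condition (B) fails and both masses are recoverable. The proof finds the extra information in the exponentially small departure of $\log N^{-1}$ from an affine function.

## 4. Scale Parameters and Weighted Processes

The first corollary extends the quasi-invariance theorem of Tsilevich, Vershik and Yor (2001) to the processes (1.1), under a necessary and sufficient condition.

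**Corollary 1.** *The following are equivalent.*

(a) *The law of $(\beta_1G_1,\ldots,\beta_dG_d)$ is equivalent to that of $(G_1,\ldots,G_d)$ for all positive functions $\beta_j$ with $\log\beta_j\in L^1(P_0)$.*

(b) *The same holds for all positive constants $\beta_j$.*

(c) *For each $I$ with $|I|\ge2$, either $\sigma_I=0$, or $\sigma_I$ is regular and its density is positive almost everywhere on the simplex.*

By the univariate theorem, one path of a gamma process cannot determine its scale parameter. A multivariate path can.

**Corollary 2.** *Suppose that $(\beta_1G_1,\ldots,\beta_dG_d)$ is observed on a set $A$ with $P_0(A)>0$, where $H$ is known and the positive constants $\beta_j$ are unknown. If some $\sigma_I$ has a rough point, then for some $c\ne0$ there is a statistic equal to $\prod_j\beta_j^{c_j}$ almost surely, whatever the $\beta_j$. In case* (iii) *of Theorem 2, there are such statistics for both $\beta_1$ and $\beta_2$.*

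## 5. Proofs

Put $S_i=\Gamma_iV_i$. The points $S_i$ of type $I$ form a Poisson process on $(0,\infty)^I$, independently for different $I$. In the coordinates $t=\sum_js_j$ and $y=s/t$, its mean measure is

$$
\mu_I=dt\,\sigma_I(dy).
$$

Each marginal of $\mu_I$ is a finite multiple of Lebesgue measure. Hence, with $s_*=\min_js_j$ and $c>0$ fixed,

$$
\mu_I\{s_*\le R\}\le CR,\qquad \int_{s_*>R}e^{-cs_*}\,d\mu_I\le Ce^{-cR}. \tag{5.1}
$$

The $X_i$ are distinct, so $\mathbf P$ determines the types and weight vectors of the atoms, up to order. The letter $C$ denotes constants that may change from line to line.

### 5.1. Estimating a vanishing shift

On $\mathbb R^n$, define the symmetric probability densities

$$
\phi(x)=\prod_l\frac1{2\cosh(\pi x_l/2)},\qquad 
\psi(x)=\prod_l\frac{\cosh(\pi x_l/2)}{\sqrt2\cosh(\pi x_l)} .
$$

Their characteristic functions are $\prod_l1/\cosh\xi_l$ and $\prod_l\cosh(\xi_l/2)/\cosh\xi_l$. Thus $\phi_k(x)=2^{kn}\phi(2^kx)$ and $\psi_k(x)=2^{kn}\psi(2^kx)$ satisfy

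$$
\phi_k=\psi_k*\phi_{k+1}.
$$

Both $\phi$ and $\psi$ have exponential tails, and each of their derivatives is bounded by a constant times the function itself. In particular, a shift of size $O(2^{-k})$ changes $\phi_k$ and $\psi_k$ by bounded factors.

For a finite measure $m\ne0$, put

$$
f_k=m*\phi_k,\qquad F_k(U)=2^{-k}\int_U|\nabla f_k|^2/f_k .
$$

Then $F_k(\mathbb R^n)\le C2^k$. The first lemma adapts the usual dyadic description of fractional Sobolev spaces.

**Lemma 1.** *Let $U$ be a ball, or $\mathbb R^n$. If $\sum_kF_k(U)<\infty$, then $m$ is regular on a smaller concentric ball, or on $\mathbb R^n$, respectively.*

**Proof.** Write $U=U(4r)$, indicating the radius, with $r=\infty$ allowed. Put $u_k=\sqrt{f_k}$, so that $\int_U|\nabla u_k|^2=2^{k-2}F_k(U)$. Since $u_k^2=\psi_k*u_{k+1}^2$, the triangle inequality in $L^2(\psi_k)$ gives

$$
|u_k(x)-u_{k+1}(x)|^2\le\int|u_{k+1}(x-v)-u_{k+1}(x)|^2\psi_k(v)\,dv .
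$$

Integrate over $U(3r)$, and split according to whether $|v|<r$. With norms in $L^2(U(3r))$,

$$
2^k\|u_k-u_{k+1}\|^2\le CF_{k+1}(U)+C2^k\int_{|v|\ge r}\psi_k .
$$

The right side is summable. Hence $u_k$ converges in $L^2(U(3r))$ to some $u$, and $u^2$ is the density of $m$ there. Young's convolution inequality for sequences gives $\sum_k2^k\|u-u_k\|^2<\infty$.

For $|v|\le2^{-k}<r$,

$$
\int_{U(r)}|u(x+v)-u(x)|^2dx\le C\|u-u_k\|^2+C2^{-k}F_k(U).
$$

The integral of $|v|^{-n-1}$ over $2^{-k-1}<|v|\le2^{-k}$ is $C2^k$. Summing over $k$, and using $u\in L^2$ for the remaining $v$, gives $[u]_{U(r)}<\infty$. ∎

**Theorem 3.** *Let $\{(t_i,Y_i)\}$ be Poisson on $(0,\infty)\times\mathbb R^n$ with mean measure $dt\,m(dy)$, where $m$ is finite. Let $\vartheta$ be a random vector, possibly dependent on this process. Let $b_a(y)\in\mathbb R^n$ be linear in $a$ and affine in $y$. Suppose that a point process measurable with respect to a $\sigma$-field $\mathscr F$ differs by finitely many points from $\{(t_i',Y_i')\}$, where almost surely*

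$$
\sup_i|t_i'-t_i|<\infty,\qquad Y_i'=Y_i+\frac{b_\vartheta(Y_i)+r_i}{t_i},\qquad\sum_i|r_i|^2<\infty. \tag{5.2}
$$

*Assume one of the following.*

(a) *$m$ has compact support and $y_0$ is rough.*

(b) *$m$ is not regular, $b_a(y)$ does not depend on $y$, and $y_0$ is arbitrary.*

*Then $Ab_\vartheta(y_0)$ is almost surely equal to an $\mathscr F$-measurable vector, for some deterministic matrix $A$ of trace one.*

**Proof.** Fix $\eta\in(0,1)$ and $\delta\ge1$. For $k\ge1$, let $U_k$ be the ball of radius $\eta(2-1/k)$ about $y_0$ in case (a), and let $U_k=\mathbb R^n$ in case (b). Put $M_K=\sum_{k\le K}F_k(U_k)$.

By Lemma 1, $M_K\to\infty$. Since $M_K\le C2^K$, we have $M_{K+1}\le3M_K$ infinitely often. Let $K\to\infty$ through such values, along a subsequence on which

$$
A_K=\frac1{M_K}\sum_{k\le K}2^{-k}\int_{U_k}\frac{\nabla f_k\nabla f_k^{\mathsf T}}{f_k}\longrightarrow A^\eta .
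$$

This is possible because the $A_K$ are nonnegative definite with trace one. Sums over $k$ below run from $1$ to $K$. Define

$$
q_k=-\frac{2^{-k}}{M_K}\,1_{U_k}\frac{\nabla f_k}{f_k},\quad g_k=\phi_k*q_k,\quad\bar g_k=\phi_k*|q_k|,\quad B_k=[\delta2^k,\delta2^{k+1}).
$$

Then $|g_k|\le C/M_K$, and Jensen's inequality gives

$$
\sum_k2^k\int\bar g_k^2\,dm\le\sum_k2^k\int|q_k|^2f_k=\frac1{M_K}. \tag{5.3}
$$

For every multi-index $\nu$ and $|v|=O(2^{-k})$,

$$
|\partial^\nu g_k(y+v)|\le C2^{k|\nu|}\bar g_k(y). \tag{5.4}
$$

Let $\Sigma'$ be the sum of $\sum_k1_{B_k}(t)g_k(y)$ over the points $(t,y)$ of the $\mathscr F$-measurable process. For deterministic $a$, put

$$
\Sigma(a)=\sum_k\sum_i1_{B_k}(t_i)\,g_k\big(Y_i+b_a(Y_i)/t_i\big).
$$

Work on the event that $|\vartheta|\le Q$ and $\sup_i|t_i'-t_i|\le Q$. Constants $C$ may depend on $Q$, but not on $\eta$, $\delta$ or $K$. For $|a|\le Q$, the function $b_a$ is uniformly bounded on $U_k$ and on the support of $m$.

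*Step 1: the errors.* Any finite set of points contributes $O(1/M_K)$. We may therefore discard the exceptional points, and those with $t_i<2Q$ or $|r_i|>1$. By (5.4), the remaining points contribute to $|\Sigma'-\Sigma(\vartheta)|$ at most

$$
C\sum_k\sum_i\bar g_k(Y_i)\Big(|r_i|1_{B_k}(t_i)+1\{\operatorname{dist}(t_i,\partial B_k)\le Q\}\Big).
$$

The first part tends to zero in probability by Cauchy–Schwarz, since $\sum_k\sum_i1_{B_k}(t_i)\bar g_k(Y_i)^2$ has mean at most $\delta/M_K$. The second part has mean at most $C\sum_k\int\bar g_k\,dm\le CM_K^{-1/2}$. Thus $\Sigma'-\Sigma(\vartheta)\to0$ in probability on the event.

*Step 2: the fluctuations.* By (5.3), (5.4) and the variance formula for Poisson sums, $\Sigma(a)$ and its derivatives in $a$ of any fixed order have variance at most $C\delta/M_K$. The Sobolev embedding theorem on the ball $|a|\le Q$ gives

$$
\mathrm E\sup_{|a|\le Q}|\Sigma(a)-\mathrm E\Sigma(a)|^2\le C\delta/M_K .
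$$

This uniformity is what permits us to substitute the random value $a=\vartheta$.

*Step 3: the mean.* We have

$$
\mathrm E\Sigma(a)=\sum_k\int_{B_k}\iint q_k(x)\,\phi_k\big(x-y-b_a(y)/t\big)\,m(dy)\,dx\,dt .
$$

By Cauchy–Schwarz and (5.3), replacing $b_a(y)$ with $b_a(x)$ costs at most

$$
C\sum_k2^k\iint|q_k(x)|\,|x-y|\,\phi_k(x-y)\,m(dy)\,dx\le C\sum_k\Big(\int|q_k|^2f_k\Big)^{1/2}\le CM_K^{-1/2}.
$$

The integral in $y$ is then $f_k(x-b_a(x)/t)$, which we expand about $x$. The zeroth order term contributes a deterministic vector $c_K$ that does not depend on $a$. Since $\int_{B_k}dt/t=\log2$, the first order term contributes $(\log2)A_Kb_a(y_0)+O(\eta)$.

For the remainder, let $R_k(x)$ be the supremum of $|\nabla^2f_k(x-v)|$ over $|v|\le C2^{-k}$. Differentiate each factor of $f_k=\psi_k*f_{k+1}$ once and apply Cauchy–Schwarz. This gives

$$
R_k^2\le C4^k\big(\psi_k*|\nabla f_{k+1}|\big)^2\le C4^kf_k\cdot\psi_k*\big(|\nabla f_{k+1}|^2/f_{k+1}\big).
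$$

The set $U_{k+1}$ contains the $\eta/\{k(k+1)\}$-neighborhood of $U_k$, and $\psi$ has exponential tails. Therefore

$$
\int_{U_k}R_k^2/f_k\le C8^k\{F_{k+1}(U_{k+1})+e_k\},
$$

where $(e_k)$ is a summable sequence that depends on $\eta$ but not on $K$. As $\int_{B_k}t^{-2}dt\le\delta^{-1}2^{-k}$, Cauchy–Schwarz and (5.3) bound the remainder by

$$
\frac C\delta\sum_k2^{-k}\int|q_k|R_k\le\frac C\delta\left(\frac{M_{K+1}+\sum_ke_k}{M_K}\right)^{1/2}.
$$

For large $K$ in our subsequence, this is at most $C/\delta$.

Combining the three steps, on our event,

$$
\big|\Sigma'-c_K-(\log2)A^\eta b_\vartheta(y_0)\big|\le C(\eta+1/\delta)+o_P(1).
$$

Choose a sequence $\eta\to0$ along which $A^\eta\to A$. Take $Q$ large, then $\eta$ and $1/\delta$ small, and then $K$ large. This exhibits $Ab_\vartheta(y_0)$ as a limit in probability of $\mathscr F$-measurable vectors. ∎

### 5.2. Rescaling the jumps

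Multiplying each $G_j$ by $e^{-a_j}$ leaves $\mathbf P$ unchanged and replaces $\theta$ with $\theta-a$. It also replaces $S_i$ with $\Phi_a(S_i)$, where

$$
\Phi_a(s)=(\varphi_{a_j}(s_j))_j,\qquad\varphi_a(s)=N(e^{-a}N^{-1}(s)).
$$

In the coordinates $\log N^{-1}(s_j)$, the maps $\Phi_a$ are translations. For scalar $a$ and $x=N^{-1}(s)$, differentiation gives

$$
\varphi_a(s)=s+\int_0^a\exp(-e^{-v}x)\,dv,\qquad\varphi_a'(s)=\exp\{(1-e^{-a})x\}. \tag{5.5}
$$

In particular, $|\varphi_a(s)-s|\le|a|$. Since $N(x)\le\log(1+1/x)$, we also have $x\le2e^{-s}$ for $s\ge1$.

Let $D(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. We use two facts about Poisson laws $\Pi_\mu$ with $\sigma$-finite mean measures (Leskelä (2024, Theorems 5.3 and 5.5)). First,

$$
D(\Pi_\mu,\Pi_{\mu'})=2-2\exp\{-D(\mu,\mu')/2\}. \tag{5.6}
$$

Second, the two laws are equivalent if and only if $\mu$ and $\mu'$ are equivalent and $D(\mu,\mu')<\infty$.

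**Lemma 2.** *Let $u\in W^{1/2,2}(\mathbb R^n)$. Let $(t,y)\mapsto(t',y')$ be smooth and injective on an open set $\Omega\subset(0,\infty)\times\mathbb R^n$, with Jacobian $J$. Suppose that $J$ and $t'/t$ lie in $[1/C_0,C_0]$, and that $|y'-y|\le\rho/t$. Then, with $C$ depending only on $C_0$ and $n$,*

$$
\int_\Omega\big(u(y')\sqrt J-u(y)\big)^2dt\,dy\le C\rho\,[u]^2_{\mathbb R^n}+C\int_\Omega(\log J)^2u(y)^2\,dt\,dy .
$$

**Proof.** It suffices to bound $\int_\Omega|u(y')-u(y)|^2$ by the first term. Put

$$
\Lambda(t,y)=(t/\rho)^n\int_{|z-y|\le2C_0\rho/t}|u(z)-u(y)|^2dz .
$$

Compare both $u(y)$ and $u(y')$ with $u(z)$, and average over $|z-y|\le\rho/t$. This gives $|u(y')-u(y)|^2\le C\{\Lambda(t,y)+\Lambda(t',y')\}$. Integrating first in $t$ shows that $\int\Lambda\,dt\,dy=C\rho[u]^2_{\mathbb R^n}$. A change of variables handles the second summand. ∎

**Lemma 3.** *If $|I|=1$ or $\sigma_I$ is regular, then $D(\mu_I,\Phi_a\mu_I)$ tends to zero as $a\to0$, and is at most $C(1+|a|)$ for all $a$.*

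**Proof.** Here $|a|=\sum_j|a_j|$. Let $\lambda$ be the density of $\mu_I$. The operators $\mathscr U_af=(f\circ\Phi_a)(\det\Phi_a')^{1/2}$ form a strongly continuous unitary group on $L^2(ds)$, and

$$
D(\mu_I,\Phi_a\mu_I)=\int\big(\mathscr U_a\sqrt\lambda-\sqrt\lambda\big)^2ds. \tag{5.7}
$$

Put $R=2\max(1,|a|)$, $\Omega=\{s_*>R\}$ and $B=\{s_*\le2R\}$. Both $\Omega^c$ and $\Phi_a(\Omega^c)$ lie in $B$. The part of (5.7) over $\Omega^c$ is therefore at most

$$
\big\|\mathscr U_a(1_B\sqrt\lambda)-1_B\sqrt\lambda\big\|_2^2. \tag{5.8}
$$

This is at most $CR$ by (5.1), and it tends to zero with $a$ by strong continuity.

On $\Omega$, use the coordinates $(t,y)$, in which $ds=t^n\,dt\,dy$. By (5.5), $|t'-t|\le|a|\le t/2$ and $|y'-y|\le C|a|/t$. The Jacobian is $J=(t/t')^n\det\Phi_a'$, so

$$
|\log J|\le C|a|/t+C(e^{|a|}-1)e^{-s_*}.
$$

This is uniformly bounded on $\Omega$, and by (5.1) its square has $\mu_I$-integral at most $C|a|$ there. Lemma 2 now bounds the part of (5.7) over $\Omega$ by $C|a|$. When $|I|=1$, only the Jacobian term is present. ∎

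**Lemma 4.** *Let $L$ be a linear subspace of $\mathbb R^d$ such that $\theta$ modulo $L$ is recoverable. Suppose that $D(\mu_I,\Phi_a\mu_I)\to0$ as $a\to0$ in $L$, for every $I$. Then, given $\mathbf P$, the vector $\theta$ has a density on its coset of $L$.*

**Proof.** By (5.6), the law of $(\mathbf P,\theta-a)$ tends in total variation to that of $(\mathbf P,\theta)$ as $a\to0$ in $L$. The same holds if $a$ is independent of the process and uniform on a shrinking ball of $L$. These averaged laws are absolutely continuous with respect to one fixed measure: the law of $\mathbf P$ combined with Lebesgue measure on the coset determined by $\mathbf P$. Hence so is their limit. ∎

### 5.3. Proof of Theorem 1

Part (i) follows from Lemmas 3 and 4 with $L=\mathbb R^d$.

For (ii), use the identity $N(x)=-\log x-\gamma+\int_0^x(1-e^{-u})u^{-1}du$. For an atom of type $I$ and $j\in I$, it gives

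$$
Z_{i,j}:=-\log\mathscr P_j(\{X_i\})-\gamma=S_{i,j}+\theta_j-\epsilon_{i,j},\qquad0\le\epsilon_{i,j}\le G_j(\{X_i\}). \tag{5.9}
$$

The errors $\epsilon_{i,j}$ are summable. Let $(t_i,Y_i)$ be the coordinates of $S_i$. Put $t_i'=\sum_{j\in I}Z_{i,j}$, and put $Y_i'=Z_i/t_i'$ whenever $t_i'>0$. Apart from finitely many $i$, (5.2) holds with $\vartheta=(\theta_j)_{j\in I}$ and

$$
b_a(y)=\Big(a_j-y_j\sum_{l\in I}a_l\Big)_j,\qquad r_i=O\Big(t_i^{-1}+\sum_j\epsilon_{i,j}\Big),
$$

the last coordinate being dropped.

Theorem 3(a) shows that $Ab_\vartheta(w)$ is recoverable for some $A\ne0$. The linear map $a\mapsto b_a(w)$ is onto $\mathbb R^n$ and vanishes at $a=w$. A nonzero row of $A$ therefore gives the required $c$. ∎

### 5.4. Proof of Theorem 2

Part (i) is contained in Theorem 1. Each rough point $w$ makes

$$
\zeta=(1-w)\theta_1-w\theta_2
$$

recoverable, so two rough points determine $\theta$. Suppose that there is exactly one. By symmetry, take $w\le1/2$. Put $\mathbf w=(w,1-w)$, $\tau=\theta_1+\theta_2$ and $\mu=\mu_{\{1,2\}}$.

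Since $\theta=\tau\mathbf w+(\zeta,-\zeta)$, the pair $(e^\zeta\mathscr P_1,e^{-\zeta}\mathscr P_2)$ equals $(e^{-\tau w}G_1,e^{-\tau(1-w)}G_2)$. Hence the point process $\{\Phi_{\tau\mathbf w}(S_i)\}$ is recoverable.

Use the coordinates $t=s_1+s_2$ and $z=(1-w)s_1-ws_2$. Then $s_1=wt+z$, $s_2=(1-w)t-z$ and $ds=dt\,dz$. Write $\varphi_a(s)=s+a-\kappa_a(s)$. For scalar $a$, the map $\Phi_{a\mathbf w}$ becomes

$$
\begin{aligned}
t'&=t+a-\kappa_{aw}(s_1)-\kappa_{a(1-w)}(s_2),\\
z'&=z-(1-w)\kappa_{aw}(s_1)+w\kappa_{a(1-w)}(s_2).
\end{aligned} \tag{5.10}
$$

By (5.5), for bounded $a$ and $s\ge1$,

$$
|\kappa_a(s)|+|\kappa_a'(s)|\le C|a|e^{-s}. \tag{5.11}
$$

Also, $\kappa_a(s)=\{1-e^{-a}+o(1)\}e^{-\gamma-s}$ as $s\to\infty$.

*Step 1: if* (B) *fails, then $\tau$ is recoverable.* Here $0<w<1/2$. Enumerate the points of type $\{1,2\}$ by increasing $t_i$, and put $\xi_i=z_ie^{wt_i}$. On the ray with direction $v$, we have $|z|e^{wt}=|v-w|te^{wt}$.

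The function $\log(te^{wt})$ has derivative at least $w$. So for $0<c_1<c_2$, the set $\{c_1\le|z|e^{wt}\le c_2\}$ has finite $\mu$-measure. On the other hand,

$$
\mu\{|z|e^{wt}\le1\}\ge\tfrac12\int\log(1/|v-w|)\,\sigma(dv)=\infty .
$$

Hence, almost surely, $(\xi_i)$ has exactly one finite limit point, namely zero.

Take $a=\tau$ in (5.10), and put $\xi_i'=z_i'e^{wt_i'}$. Consider a subsequence on which either $\xi_i$ or $\xi_i'$ is bounded. There $z_i$ is bounded, because $|z_i'-z_i|\le|\tau|$. Both coordinates of $S_i$ then tend to infinity, so $z_i'-z_i\to0$, and hence $z_i\to0$. Since $w<1-w$, (5.10) gives

$$
\xi_i'=e^{w\tau+o(1)}\big\{\xi_i-(1-w)(1-e^{-w\tau})e^{-\gamma}+o(1)\big\}.
$$

Thus $(\xi_i')$ has exactly one finite limit point, $-(1-w)e^{-\gamma}(e^{w\tau}-1)$. This point is recoverable, and it determines $\tau$.

*Step 2: an expansion under* (B). Fix $Q\ge1$ and let $|a|\le Q$. Put $p(s)=e^{-s_*/4}$. Let $\Omega=\{s_*>R,\ z\ne0\}$, with the further restriction $|z|>e^{-wt/4}$ when $0<w<1/2$. We claim that on $\Omega$, with $C$ independent of $R\ge1$,

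$$
|t'-t-a|+|\log\det\Phi_{a\mathbf w}'|+t\,|z'/z-1|\le C|a|\,p(s). \tag{5.12}
$$

The first two terms are covered by (5.11). If $w=0$, then $z'=z$. Otherwise $|z'-z|\le C|a|e^{-s_*}$, which suffices when $|z|>wt/2$.

When $|z|\le wt/2$, we have $s_*\ge wt/2$, so it is enough to show that $|z'/z-1|\le C|a|e^{-s_*/2}$. For $w<1/2$ this follows from $|z|>e^{-wt/4}\ge e^{-s_*/2}$. For $w=1/2$ it follows from

$$
|z'-z|=\tfrac12|\kappa_{a/2}(s_1)-\kappa_{a/2}(s_2)|\le C|a||z|e^{-s_*}.
$$

This proves (5.12).

Choose $R$ so large that $z'/z$ and $t'/t$ lie in $[1/2,2]$ on $\Omega$. Put $y=\log(|z|/t)$. In the coordinates $(t,y)$, the restriction of $\mu$ to $\{\pm z>0\}$ is $dt\,\sigma_w^\pm(dy)$, and the Jacobian of the map is $J=(z/z')\det\Phi_{a\mathbf w}'$. On $\Omega$ we obtain

$$
y'=y-\frac at+O\left(\frac{|a|\{p(s)+1/t\}}t\right),\qquad|\log J|\le C|a|\,p(s). \tag{5.13}
$$

By (5.1), $p\in L^2(\mu)$.

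If $w=1/2$, the diagonal $z=0$ is invariant under $\Phi_{a\mathbf w}$. All other points outside $\Omega$, together with their images for $|a|\le Q$, lie in a fixed set $B$ of finite $\mu$-measure. Indeed, take $B=\{s_*\le R+Q\}$, and add $\{|z|\le Ce^{-wt/4}\}$ when $0<w<1/2$. The added set has measure at most

$$
C\int\{1+\log(1/|v-w|)\}\,\sigma(dv),
$$

which is finite by (B).

*Step 3: if* (B) *holds and* (A) *fails, then $\tau$ is recoverable.* Say $\sigma_w^+$ is not regular; the other sign is identical. Apply Step 2 with $a=\tau$ on the event $|\tau|\le Q$, for each integer $Q$. With finitely many exceptions, $z_i'>0$ exactly when $z_i>0$. By (5.13), these points satisfy (5.2) with $m=\sigma_w^+$, $b_\tau=-\tau$ and $r_i=O\{p(S_i)+1/t_i\}$. Theorem 3(b), with $n=1$, recovers $\tau$.

*Step 4: if* (A) *and* (B) *hold, then $\tau$ has a conditional density.* We verify the hypothesis of Lemma 4 for $L=\mathbb R\mathbf w$. Lemma 3 covers the types $\{1\}$ and $\{2\}$. When $w=1/2$, it also covers the restriction of $\mu$ to the diagonal, which is a multiple of Lebesgue measure moved by $\varphi_{a/2}$. When $w\ne1/2$, (B) gives $\mu\{z=0\}=0$.

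The rest of $\mu$ has a density by (A), so (5.7) applies to it. Take $Q=1$. The integral outside $\Omega$ tends to zero by (5.8), with the set $B$ of Step 2. On each of the sets $\Omega\cap\{\pm z>0\}$, the integral is $O(|a|)$ by (5.13) and Lemma 2. ∎

### 5.5. Proofs of the corollaries

For Corollary 1, assume (c) and put $a(x)=(-\log\beta_j(x))_j$. For each type $I$, multiplication changes the mean measure of $\{(S_i,X_i)\}$ from $\mu_I(ds)P_0(dx)$ to $(\Phi_{a(x)}\mu_I)(ds)P_0(dx)$. These measures are equivalent, since $\mu_I$ is either zero or equivalent to Lebesgue measure. By Lemma 3, their distance $D$ is at most $C\int(1+|a|)\,dP_0<\infty$. This proves (a), which implies (b).

Assume (b). The law of $(\mathbf P,\theta)$ is then absolutely continuous with respect to the average of the laws of $(\mathbf P,\theta-a)$ over $a\in[0,1]^d$. So $\theta$ has a conditional density, and Theorem 1(ii) excludes rough points. Moreover, $\mu_I$ is equivalent to every $\Phi_a\mu_I$. The maps $\Phi_a$ are all the translations in suitable coordinates, so $\mu_I$ is zero or equivalent to Lebesgue measure. This proves (c).

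For Corollary 2, the restriction to $A$ is again of the form (1.1), with every $\sigma_I$ multiplied by $P_0(A)$. This preserves rough points and conditions (A) and (B), so we may take $A=\mathscr X$. The normalized vector does not depend on the $\beta_j$. If $\prod_jT_j^{c_j}=F(\mathbf P)$ almost surely, then dividing the observed quantity $\prod_j(\beta_jT_j)^{c_j}$ by $F(\mathbf P)$ gives $\prod_j\beta_j^{c_j}$. Theorems 1 and 2 supply the required $c$. ∎
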